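# The Exact High-Dimensional Constant in the Inverse Bound for Laplace Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent inverse bound turns the Wasserstein distance between two mixing laws into a guaranteed $L^1$ gap $V$ between their mixture densities. For a multivariate Laplace kernel with scale $\Sigma$ and mixing laws in a ball of radius $R$, Anonymous (2026) proves $V\ge C_dW_2^4$ with $C_d$ of order $d^{-3/2}$. We find the optimal inequality, including its leading constant. The smallest $K$ for which $W_2^2\le KV$ is
$$K=(1+o(1))\,\mathrm{tr}\,\Sigma+2R^2$$
as the effective rank of $\Sigma$ grows, uniformly in $R$ and with an explicit remainder. The coefficient one is a high-dimensional effect. The sharp Wasserstein–Zolotarev comparison gives the coefficient two, and two is necessary on the line. Our proof stops two Brownian motions at a common point. It then uses the fact that Gaussian mixtures with separated centres stay nearly disjoint up to a Pythagorean threshold. For variance-gamma kernels of integer shape, we determine the whole inverse modulus up to factors depending only on the shape. We also replace the sixth-power output guarantee by a cubic one, which has the optimal exponent and needs no bounded support.

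## 1 Introduction

To certify that a conditional mixture model separates two conditions, one must know how much of the distance between two mixing laws survives convolution. Let $P,P'$ be probability measures on the closed ball $B(0,R)\subset\mathbb R^d$. Let $f_\Sigma$ be the multivariate Laplace density, and put $V=\|(P-P')*f_\Sigma\|_1$. Theorem 1 of Anonymous (2026) states that
$$V\ge C_d\,W_2(P,P')^4,\qquad C_d=\Theta(d^{-3/2}).$$
That paper reaches the exponent two only under a regularity hypothesis on the transport potential, which fails for multi-cell atomic transports. It leaves open the sharpness of both the exponent and the constant.

We study the best possible constant,
$$K(\Sigma,R):=\sup\Big\{\frac{W_2(P,P')^2}{V}: P\ne P'\text{ supported in }B(0,R)\Big\}.$$
Write $\tau=\mathrm{tr}\,\Sigma$, and let $n=\tau/\|\Sigma\|_{\rm op}\in[1,d]$ be the effective rank.

**(i) The Laplace constant.** For all $d$, $\Sigma$ and $R$, Theorem 1 gives
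$$\tau+2R^2\le K(\Sigma,R)\le\kappa(n)\,\tau+2R^2,\qquad \kappa(n):=1+\min\Big\{1,\ 270\sqrt{\tfrac{\log(en)}{n}}\Big\}.\tag{1}$$
The two sides are always within a factor two, and their ratio tends to one as $n\to\infty$.

**(ii) Higher inversion orders.** For the kernel $f_\Sigma^{*\alpha}$, of order $\beta=2\alpha$, the largest $W_2^2$ compatible with a density gap $v$ is comparable to $\min\{R^2,\tau v^{1/\alpha}+R^2v\}$ (Theorem 2).

**(iii) Output separation.** Latent distance $W$ forces output distance at least $W^3/(12W^2+48\tau)$ (Theorem 3).

**Contributions.**

- The main result is the asymptotically exact constant (1). It rests on a transport inequality for $L^1$ potentials (Proposition 1) and an overlap estimate for Gaussian mixtures (Lemma 2).
- For variance-gamma kernels, we give upper and lower bounds that match jointly in $d$, $\Sigma$, $R$ and $v$.
- We give an output certificate that involves neither $R$ nor the smallest eigenvalue of $\Sigma$.
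- Explicit constructions prove each optimality claim (Section 4).

## 2 Related Work and Background

**Inverse bounds for mixtures.** Wasserstein inverse bounds go back to Nguyen (2013). For ordinary smooth kernels of order $\beta$ on the line, Gao & van der Vaart (2016, Lemma 7) bound $W_k$ by the Hellinger distance to the power $1/(k+\beta)$, up to logarithms. Rousseau & Scricciolo (2024) treat $W_1$ for noise with independent coordinates. Bariletto et al. (2026, Theorem 8) use PDE inversion to prove $V\gtrsim W_1^2+\|\Sigma-\Sigma'\|_{\rm op}$ for Laplace mixtures, with a constant that may depend on $d$. Anonymous (2026) works directly with $W_2$, obtains the exponent $2\beta$, and tracks the constants. None of these results identifies an optimal constant.

**Transport and negative-order norms.** The closest work is by Bołbotowski & Bouchitté (2025, Theorem 3.1). Extending the one-dimensional inequality of Rio (2009), they prove $W_2^2\le4Z_2$ with the optimal constant. Here $Z_2$ tests against functions with $1$-Lipschitz gradient. Their proof joins the two measures by martingales with a common endpoint, and ours starts from the same picture.

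Combined with Laplace inversion, their theorem leads to the exponent two and to (1) with $2$ in place of $\kappa(n)$. We regard that case as a consequence of their work. No estimate that sees only $\mathrm{tr}\,\Sigma$ can lower the coefficient, because $K\ge2\tau$ when $d=1$.

Zighem (2026, Theorem 1.3 and Lemma 3.2) bounds $W_p^p$ by a multiscale $L^1$ norm, from which the exponent $\beta$ follows when $\beta>2$. What Theorem 2 adds is the sharp dependence on $\Sigma$ and $R$.

**Sources of the tools.** Lemma 1 uses the filling scheme of Chacon & Ornstein (1960) and Rost (1971). The obtuse-angle geometry in Lemma 2 is that of Blichfeldt (1929) and Johnson (1962). We combine it with Tweedie's formula (Robbins, 1956) and a Hellinger form of de Bruijn's identity (Stam, 1959). Related threshold phenomena for codes appear in Tillich & Zémor (2004) and Pernice et al. (2025).

Appendix B uses a Landau–Kolmogorov interpolation argument. Appendix C uses Ilmanen's insertion lemma (see Bernard, 2010), which we obtain from convex envelopes in the manner of Kirchheim & Kristensen (2001). We prove the versions needed here.

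**Kernel and notation.** The matrix $\Sigma$ is positive definite, and $A=\frac12\Sigma:\mathrm{Hess}$. Brownian motion always means the process with generator $A$. Its transition density $\gamma_t$ is that of $N(0,t\Sigma)$. Set
$$\bar\gamma_h=\frac1h\int_0^h\gamma_t\,dt,\qquad f_\Sigma=\int_0^\infty e^{-t}\gamma_t\,dt .$$
The Laplace density $f_\Sigma$ is symmetric, has second moment $\tau$, and has Fourier transform $(1+\xi^\top\Sigma\xi/2)^{-1}$. Hence
$$-Af_\Sigma=\delta_0-f_\Sigma.\tag{2}$$

For finite nonnegative measures $M,M'$ of equal mass, $W_2^2(M,M')$ is the minimum of $\int\|x-y\|^2d\pi$ over their couplings. By Kantorovich duality (Villani, 2009, Theorem 5.10), it equals the supremum of $\int\phi\,dM-\int\psi\,dM'$ over bounded continuous $\phi,\psi$ satisfying
$$\phi(x)-\psi(y)\le\|x-y\|^2.\tag{3}$$

## 3 Method

### 3.1 A transport inequality for potentials

**Proposition 1 (Potential inequality).** *Let $M,M'$ be finite nonnegative measures of equal mass on $\mathbb R^d$. If $M-M'=-Au$ in distributions, with $u\in L^1$, then*
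$$W_2^2(M,M')\le\kappa(n)\,\tau\,\|u\|_1.$$

*Proof idea.* Start one Brownian motion from each measure. The two can be stopped at a common point, at times $T,T'$ with $\mathbb E(T+T')\le\|u\|_1$. The triangle inequality then gives the coefficient two.

That estimate is tight only if the two paths reach the meeting point from opposite directions. In that case the two smoothed densities have very different scores, which forces their overlap to be exponentially small in $n$. So the squared displacements add, as if the displacements were orthogonal. Appendix A applies this argument at each scale and each level of a dual pair, and sums the errors.

### 3.2 Inverse bounds with sharp constants

**Theorem 1 (Exact leading constant).** *Let $P,P'$ be probability measures on $B(0,R)$ and let $V=\|(P-P')*f_\Sigma\|_1$. Then*
$$V\ \ge\ \frac{W_2(P,P')^2}{\kappa(n)\,\mathrm{tr}\,\Sigma+2R^2}.$$
*For every $\Sigma$ and $R>0$, the exponent two cannot be lowered, and the denominator cannot be replaced by a number smaller than $\mathrm{tr}\,\Sigma+2R^2$. When $d=1$, it also cannot be replaced by a number smaller than $2\,\mathrm{tr}\,\Sigma$.*

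No regularity of the transport potential is assumed. The theorem therefore improves both Theorem 1 and the conditional Theorem 3 of Anonymous (2026).

**Corollary 1 (Dependence on dimension).** *Let $1\le p\le2$. Let $C_{d,p}$ be the largest constant such that $V\ge C_{d,p}W_p^2$ for all laws on $B(0,R)$ and all $\Sigma$ with spectrum in $[\lambda_{\min},\lambda_{\max}]$. Then*
$$0\le C_{d,2}^{-1}-(d\lambda_{\max}+2R^2)\le270\,\lambda_{\max}\sqrt{d\log(ed)} .$$
*For fixed $R$ and $\lambda_{\max}$, we have $d\lambda_{\max}C_{d,p}\to1$ as $d\to\infty$.*

The case $p=1$ gives the optimal constant, to leading order, in the shared-scale case of the inequality of Bariletto et al. (2026).

**Theorem 2 (Order-$\beta$ modulus).** *Let $\alpha\ge1$ be an integer and $0<v\le2$. Let $\omega_\alpha(v)$ be the supremum of $W_2(P,P')^2$ over laws on $B(0,R)$ with $\|(P-P')*f_\Sigma^{*\alpha}\|_1\le v$. Then*
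$$8^{-\alpha}\ \le\ \frac{\omega_\alpha(v)}{\min\{R^2,\ \tau v^{1/\alpha}+R^2v\}}\ \le\ 16\alpha^2 .$$

The upper bounds on $W_2$ in both theorems are proved in Appendix B. The matching examples are in Section 4.

### 3.3 Passing to the output space

**Theorem 3 (Cubic output certificate).** *Let $P,P'$ have finite second moments, and put $W=W_2(P,P')$. Then*
$$W_2(P*f_\Sigma,\,P'*f_\Sigma)\ \ge\ \frac{W^3}{12\,(W^2+4\tau)} .$$
*The exponent three at small $W$ cannot be lowered, even for laws on a fixed ball.*

The inequality is proved in Appendix C.

### 3.4 Summary of constants

In the table, $W=W_2(P,P')$.

| Quantity bounded below | Anonymous (2026) | This paper | Optimality |
|---|---|---|---|
| $V$, Laplace kernel | $\Theta(d^{-3/2})\,W^4$ | $W^2/(\kappa(n)\tau+2R^2)$ | exponent and leading constant |
| $V$, kernel $f_\Sigma^{*\alpha}$ | $C_d(2\alpha)\,W^{4\alpha}$ | $c_\alpha\min\{(W^2/\tau)^\alpha,W^2/R^2\}$ | up to factors depending on $\alpha$ |
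| Output $W_2$ | $c_{\rm heat}C_d^{3/2}\,W^6$ | $W^3/(12W^2+48\tau)$ | exponent |

## 4 Sharpness Constructions

**Exit laws.** Start a Brownian motion $B$ at $0$, and let $T_r$ be its exit time from $B(0,r)$. Then $\mathbb ET_r=r^2/\tau$. Let $\sigma_r$ be the law of $B_{T_r}$, and let
$$\nu_r(\cdot)=\mathbb E\big[e^{-T_r}\mathbf 1\{B_{T_r}\in\cdot\}\big]\le\sigma_r.$$
The mass of $\nu_r$ is $1-a$, where $0<a\le r^2/\tau$.

Split the integral defining $f_\Sigma$ at time $T_r$. The strong Markov property gives $f_\Sigma=u_r+\nu_r*f_\Sigma$, where $u_r\ge0$ has mass $a$ and is supported in $B(0,r)$. Since $\sigma_r-\nu_r$ also has mass $a$,
$$\|(\delta_0-\sigma_r)*f_\Sigma\|_1\le2a\le2r^2/\tau.\tag{4}$$

**One family attains both terms of $\tau+2R^2$.** Take $r\le R/3$ and a point $x$ with $\|x\|=R-r$. Set
$$P=\frac{\delta_x+\nu_r*\delta_{-x}}{2-a},\qquad P'=\frac{\delta_{-x}+\nu_r*\delta_x}{2-a}.$$
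The density difference is $[u_r(\cdot-x)-u_r(\cdot+x)]/(2-a)$, so $V=2a/(2-a)$.

Every coupling moves all the mass by at least $r$. It also moves mass at least $a/(2-a)$ from $B(x,r)$ to $B(-x,r)$, over a distance of at least $2R-4r$. Therefore
$$\frac{W_2^2}{V}\ge\frac{(2-2a)r^2+a(2R-4r)^2}{2a}\ge(1-a)\tau+2(R-2r)^2,\qquad \frac{W_1^2}{V}\ge\Big(1-\frac a2\Big)\tau.\tag{5}$$
Letting $r\to0$ gives $K\ge\tau+2R^2$. Since $W_2\ge r$ and $V\le2r^2/\tau$, no exponent below two is possible.

**On the line the coefficient is two.** Let $d=1$ and $N\ge2$. Let $u$ be continuous, affine between consecutive points of $h\mathbb Z$, and zero outside $(0,(2N+1)h)$, with
$$u(jh)=(-1)^j\frac{h}{2N\tau}\qquad(1\le j\le2N).$$
Then $-Au$ consists of atoms of alternating sign at $0,h,\dots,(2N+1)h$, with sizes $(1,3,4,\dots,4,3,1)/(4N)$. Its positive and negative parts $P,P'$ are probability measures with $W_2\ge h$. They lie in $B(0,R)$ for small $h$.

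By (2), $V=\|u-u*f_\Sigma\|_1$. Because $\int u=0$, continuity of translation in $L^1$ gives $\|u*f_\Sigma\|_1=o(\|u\|_1)$ as $h\to0$. Also $\|u\|_1=(2N+1)h^2/(4N\tau)$. Letting $h\to0$ and then $N\to\infty$ gives $K\ge2\tau$.

**Products of exit laws match Theorem 2.** Put
$$r^2=4^{-\alpha}\min\{R^2,\tau v^{1/\alpha}\},\qquad r_j=2^{j-1}r .$$
Expand $2^{1-\alpha}(\delta_0-\sigma_{r_1})*\dots*(\delta_0-\sigma_{r_\alpha})$ as $P-P'$, where $P$ collects the terms with an even number of exit laws. Both are probability measures.

Every nonempty convolution of these exit laws is supported in $\{r\le\|x\|\le2^\alpha r\}\subset B(0,R)$. The law $P$ has an atom of mass $2^{1-\alpha}$ at $0$. Hence
$$W_2^2\ge2^{1-\alpha}r^2=2\cdot8^{-\alpha}\min\{R^2,\tau v^{1/\alpha}\}.$$
By (4), the density gap is at most $2^{1-\alpha}\prod_j(2r_j^2/\tau)\le(2^\alpha r^2/\tau)^\alpha\le v$.

Next take $\|x\|=R$. The pair $\delta_x$ and $(1-\frac v2)\delta_x+\frac v2\delta_{-x}$ has gap at most $v$ and $W_2^2=2R^2v$. Averaging the two lower bounds proves the left inequality of Theorem 2.

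**A ripple attains the cubic rate.** Let $P$ be uniform on $B(0,R)$. Let $\chi\ge0$ be a nonzero smooth function supported in the interior of that ball. Put
$$J=cN^{-3}\chi(x)\sin(Nx_1),\qquad g=\partial_1J,\qquad P'=P-(g-Ag).$$
For small fixed $c>0$, $P'$ is a probability measure for every $N\ge1$. We have $g-Ag=\frac c2\Sigma_{11}\chi\cos(Nx_1)+O(1/N)$. Testing against $\cos(Nx_1)/N$ therefore gives $W_1(P,P')\gtrsim1/N$ for large $N$.

The output densities are $p=P*f_\Sigma$ and $p-g$, and $p$ is bounded below on the ball. The path $p-sg$, $0\le s\le1$, solves the continuity equation with flux $Je_1$. The kinetic-energy bound of Benamou & Brenier (2000) gives
$$W_2^2(p,p-g)\le\int_0^1\!\!\int\frac{J^2}{p-sg}\,dx\,ds=O(N^{-6}).$$
This proves the optimality claim of Theorem 3.

## 5 Limitations

**The constant is exact only asymptotically.** We do not determine $K(\Sigma,R)$ in a fixed dimension, and we do not claim that the remainder in (1) is optimal. With the numerical factor $270$, $\kappa(n)$ drops below two only when $n$ exceeds roughly $10^6$. For smaller $n$ the usable denominator is $2\tau+2R^2$, which is within a factor two of the truth.

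**The kernel is shared.** We do not compare different scale matrices. Theorem 2 covers the variance-gamma family rather than every kernel with finite-order inversion, and its dependence on $\alpha$ is not optimised.

## 6 Conclusion

The optimal inverse bound for Laplace mixtures is quadratic, and in high effective rank its constant is $\mathrm{tr}\,\Sigma+2R^2$ to leading order. The trace pays for spreading an atom over a small sphere, and $2R^2$ pays for moving mass across the support. A single family incurs both costs, and asymptotically no family does worse.

## A Proof of the Potential Inequality

Replacing $(\Sigma,u)$ by $(\Sigma/\tau,\tau u)$ changes none of $Au$, $\tau\|u\|_1$ and $n$. Throughout this appendix we therefore assume $\tau=1$, so that $\Sigma\preceq n^{-1}\mathrm{Id}$. By homogeneity we also take $M,M'$ to be probability measures.

### A.1 Stopping at a common point

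**Lemma 1 (Common endpoint).** *Suppose $M-M'=-Au$ with $u\in L^1$, and let $h>0$. Some probability space carries processes $B,B'$ and finite times $T,T'$ with the following properties.*

- *Each process is a Brownian motion in its own filtration, and $T,T'$ are stopping times of the respective filtrations.*
- *$B_0\sim M*\bar\gamma_h$ and $B_0'\sim M'*\bar\gamma_h$.*
- *$B_T=B'_{T'}$ almost surely, and $\mathbb E(T+T')\le\|u\|_1$.*

*Proof.* Write $m=M*\bar\gamma_h$, $m'=M'*\bar\gamma_h$ and $v=u/h$. Taking Fourier transforms shows that $m-m'=v-v*\gamma_h$. Hence, almost everywhere,
$$\rho:=m+v^+*\gamma_h-v^+=m'+v^-*\gamma_h-v^-.$$
At each point one of $v^+,v^-$ vanishes, so $\rho\ge0$. Also $\int\rho=1$.

Put $c=v^+/(v^++\rho)$, with $0/0=0$. Start $B$ from $m$. At each time $kh$, $k=0,1,\dots$, continue with probability $c(B_{kh})$ and otherwise stop. The independent uniform variables used for these decisions belong to the initial $\sigma$-field. Call the stopping time $T$.

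The density $v_k$ of $B_{kh}$ on $\{T>kh\}$ satisfies $v_0=cm$ and $v_{k+1}=c\,(v_k*\gamma_h)$. Since $c\,(m+v^+*\gamma_h)=v^+$, induction on the partial sums gives $\sum_kv_k\le v^+$. Thus $\mathbb ET=h\sum_k\int v_k\le\int u^+$. The density of $B_T$ is
$$(1-c)\Big(m+\sum_kv_k*\gamma_h\Big)\le(1-c)(v^++\rho)=\rho .$$
Both sides have mass one, so they are equal.

The same construction with $m'$ and $v^-$ gives $B'_{T'}\sim\rho$ and $\mathbb ET'\le\int u^-$. Finally, sample the common endpoint from $\rho$. Then sample each construction from its conditional law given that endpoint. $\square$

### A.2 Overlap of separated Gaussian mixtures

Call $p$ an *$(S,t)$-mixture* if $p=\int\gamma_s(\cdot-x)\,\Lambda(dx,ds)$ for a finite nonnegative measure $\Lambda$ on $S\times(0,t]$.

**Lemma 2 (Pythagorean threshold).** *Let $p$ be an $(S,t)$-mixture and $q$ an $(S',t')$-mixture. Suppose that $\mathrm{dist}(S,S')\ge D>0$, that $0<\varepsilon<1/4$, and that $t+t'\le(1-4\varepsilon)D^2$. Then*
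$$\int\sqrt{pq}\ \le\ 3e^{-n\varepsilon^2/16}\sqrt{\|p\|_1\|q\|_1}.$$

*Proof.* We may assume that both masses are one. For $0<r\le\varepsilon D^2$ put $p_r=p*\gamma_r$ and $q_r=q*\gamma_r$. These densities are smooth and positive. The function $H(r)=\int\sqrt{p_rq_r}$ is at most one, is continuous, and tends to $H(0):=\int\sqrt{pq}$ as $r\to0$.

**Step 1 (the scores point apart).** The function $p_r$ is the density of $\xi=x+\sqrt s\,G$. Here $(x,s)$ is random in $S\times[r,t+r]$, and $G\sim N(0,\Sigma)$ is independent of it. Write $(y,s')$ for the corresponding variables of $q_r$.

For a point $z$, let $\mathbb E_z$ denote expectation under the product of the two posterior laws given the observation $z$. Define
$$a=\mathbb E_z\frac{x-z}{s},\qquad\chi=\mathbb E_z\frac{\|x-z\|^2}{s},\qquad\theta=\Big(\mathbb E_z\frac1s\Big)^{-1},$$
and define $a',\chi',\theta'$ from $(y,s')$ in the same way. Differentiating under the integral gives $a=\Sigma\nabla\log p_r(z)$ and $a'=\Sigma\nabla\log q_r(z)$. Moreover
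$$\theta+\theta'\le t+t'+2r\le(1-2\varepsilon)D^2 .$$

Divide the inequality $D^2\le\|x-z\|^2+\|y-z\|^2-2(x-z)\cdot(y-z)$ by $ss'$ and apply $\mathbb E_z$. This gives
$$-2\,a\cdot a'\ \ge\ \frac{D^2-\chi\theta-\chi'\theta'}{\theta\theta'}.$$
On the set $\mathcal G_r=\{z:\chi\le1+\varepsilon,\ \chi'\le1+\varepsilon\}$, the numerator is at least $\varepsilon D^2$. The denominator is at most $D^4/4$. Therefore
$$\|a-a'\|^2\ge-4\,a\cdot a'\ge8\varepsilon/D^2\qquad\text{on }\mathcal G_r.\tag{6}$$

**Step 2 (the exceptional set is small).** The eigenvalues of $\Sigma$ satisfy $\sum\lambda_i=1$ and $\lambda_i\le1/n$. For $0\le y\le1/4$ we have $-\frac12\log(1-2y)-y\le2y^2$. Applying this with $y=n\varepsilon\lambda_i/4$ and summing gives
$$\mathbb E\exp\Big(\frac{n\varepsilon}{4}(\|G\|^2-1)\Big)\le e^{n\varepsilon^2/8}.$$
Now $\chi(\xi)=\mathbb E[\|G\|^2\mid\xi]$. Jensen's and Markov's inequalities give $\int_{\{\chi>1+\varepsilon\}}p_r\le e^{-n\varepsilon^2/8}$. The same holds for $\chi'$ and $q_r$. By Cauchy–Schwarz,
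$$\int_{\mathcal G_r^c}\sqrt{p_rq_r}\le b:=2e^{-n\varepsilon^2/16}.\tag{7}$$

**Step 3 (growth of the overlap).** Both $p_r$ and $q_r$ solve $\partial_r=A$. The chain rule, the bound $\Sigma^{-1}\succeq n\,\mathrm{Id}$ and (6) give
$$(\partial_r-A)\sqrt{p_rq_r}=\tfrac18\sqrt{p_rq_r}\,(a-a')^\top\Sigma^{-1}(a-a')\ \ge\ \frac{n\varepsilon}{D^2}\sqrt{p_rq_r}\,\mathbf 1_{\mathcal G_r}.$$
Integrate against $\vartheta(z/L)$, where $\vartheta\ge0$ is a smooth compactly supported cutoff equal to one near $0$. Since $H\le1$, the term containing $A$ is $O(L^{-2})$.

Letting $L\to\infty$ and using (7), we obtain $H'\ge n\varepsilon D^{-2}(H-b)$ in distributions on $(0,\varepsilon D^2)$. So $e^{-n\varepsilon r/D^2}(H(r)-b)$ is nondecreasing. Comparing the two endpoints gives $H(0)\le b+e^{-n\varepsilon^2}$, which proves the lemma. $\square$

### A.3 Proof of Proposition 1

**Step 0 (reduction).** Fix bounded continuous $\phi,\psi$ satisfying (3), and take the processes of Lemma 1. Write
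$$X=B_0,\quad Y=B_0',\quad Z=B_T=B'_{T'},\quad\Gamma=\phi(X)-\psi(Y),\quad m=\mathbb E(T+T').$$
It suffices to prove $\mathbb E\Gamma\le\kappa(n)m$. Indeed, $m\le\|u\|_1$, and $\mathbb E\Gamma\to\int\phi\,dM-\int\psi\,dM'$ as $h\to0$. Duality then gives the proposition.

By (3) and Wald's identity,
$$\mathbb E\Gamma\le2\,\mathbb E\|Z-X\|^2+2\,\mathbb E\|Z-Y\|^2=2m .$$
Set
$$\varepsilon=9\sqrt{\log(en)/n},\qquad\eta=\varepsilon^6,\qquad\delta=3e^{-n\varepsilon^2/16}.$$
Since $\kappa(n)=1+\min\{1,30\varepsilon\}$, we may assume $\varepsilon\le1/30$. From $\delta\le3n^{-5}$ and $\varepsilon^2\ge81/n$ we get $4\delta\le\varepsilon^{10}$.

**Step 1 (decomposition by scale).** For $\ell>0$ define
$$E_\ell=\{\ell<\Gamma\le2\ell,\ \ T+T'\le(1-13\varepsilon)\ell\}.$$
Put $\Gamma_0=(T+T')/(1-13\varepsilon)$. If $\Gamma>\Gamma_0$, then $E_\ell$ occurs for every $\ell\in[\max\{\Gamma/2,\Gamma_0\},\Gamma)$. This interval has length at least $(\Gamma-\Gamma_0)/2$. Hence
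$$\mathbb E\Gamma\le\frac{m}{1-13\varepsilon}+2\int_0^\infty\mathbb P(E_\ell)\,d\ell.\tag{8}$$

**Step 2 (early displacement).** Let
$$N_\ell=\{\|B_{T\wedge\eta\ell}-X\|>\varepsilon\sqrt\ell\}\ \cup\ \{\|B'_{T'\wedge\eta\ell}-Y\|>\varepsilon\sqrt\ell\}.$$
We have $A\|x\|^4\le6\|x\|^2$, and $\|B_t-X\|^2$ is a submartingale. So every bounded stopping time $S$ satisfies
$$\mathbb E\|B_S-X\|^4\le6\,\mathbb E\int_0^S\|B_t-X\|^2dt\le6\,\mathbb E\big[S\,\|B_S-X\|^2\big].$$
By Cauchy–Schwarz, $\mathbb E\|B_S-X\|^4\le36\,\mathbb ES^2$. The same bound holds for $B'$.

Since $\int_0^\infty(T\wedge\eta\ell)^2\ell^{-2}d\ell=2\eta T$, Markov's inequality gives
$$\int_0^\infty\mathbb P(N_\ell)\,d\ell\le72\,\eta\,\varepsilon^{-4}m=72\,\varepsilon^2m.\tag{9}$$

**Step 3 (decomposition by level).** Fix $\ell$ and put $w=\varepsilon\ell$. Partition $E_\ell\setminus N_\ell$ into the events $F_{ijk}$ on which
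$$\lfloor\phi(X)/w\rfloor=i,\qquad\lfloor\psi(Y)/w\rfloor=j,\qquad\lfloor T/w\rfloor=k.$$
Let $S_i$ and $S'_j$ be the closed $\varepsilon\sqrt\ell$-neighbourhoods of the level sets $\{\lfloor\phi/w\rfloor=i\}$ and $\{\lfloor\psi/w\rfloor=j\}$.

Fix a nonempty $F=F_{ijk}$. Since $\Gamma>\ell$ on $F$, any $x$ and $y$ in the two level sets satisfy $\|x-y\|^2\ge\phi(x)-\psi(y)\ge\ell-2w$. Hence
$$\mathrm{dist}(S_i,S_j')^2\ge(\sqrt{1-2\varepsilon}-2\varepsilon)^2\ell\ge D^2:=(1-6\varepsilon)\ell .$$
On $F$ we have $T\le t:=(k+1)w$ and $T'\le t':=(1-13\varepsilon)\ell-kw$. These two numbers are nonnegative, and
$$(t+w)+(t'+w)=(1-10\varepsilon)\ell\le(1-4\varepsilon)D^2.\tag{10}$$

**Step 4 (domination by two mixtures).** Let $\zeta$ be the convolution of the measure $\mathbb P(F\cap\{Z\in\cdot\})$ with $\bar\gamma_w$. Its mass is $\mathbb P(F)$. Define
$$\Omega_i=\{T>\eta\ell,\ \lfloor\phi(X)/w\rfloor=i,\ B_{\eta\ell}\in S_i\},$$
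and define $\Omega_j'$ in the same way from $B',T',\psi,S_j'$. We claim that $\zeta\le p$ for some $(S_i,t+w)$-mixture $p$ with
$$\|p\|_1\le\mathbb P(F)+\mathbb P(\Omega_i)/\varepsilon.\tag{11}$$

On $F\cap\{T\le\eta\ell\}$ we have $Z\in S_i$, because $N_\ell$ does not occur. This part of $\zeta$ is therefore an $(S_i,w)$-mixture of mass at most $\mathbb P(F)$.

The rest of $F$ is contained in $\Omega_i\cap\{T\le t\}$. This larger event involves only the filtration of $B$, and is determined at time $T$. The event $\Omega_i$ is determined at time $\eta\ell$. For a Borel function $g\ge0$, the Markov property at these two times gives
$$\begin{aligned}
\mathbb E\big[\mathbf 1_{F\cap\{T>\eta\ell\}}(g*\bar\gamma_w)(Z)\big]
&\le\frac1w\,\mathbb E\Big[\mathbf 1_{\Omega_i\cap\{T\le t\}}\int_T^{T+w}g(B_s)\,ds\Big]\\
&\le\frac1w\,\mathbb E\Big[\mathbf 1_{\Omega_i}\int_{\eta\ell}^{\eta\ell+t+w}g(B_s)\,ds\Big]\\
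&=\frac1w\int_0^{t+w}\mathbb E\big[\mathbf 1_{\Omega_i}(g*\gamma_s)(B_{\eta\ell})\big]\,ds .
\end{aligned}$$
The last expression integrates $g$ against an $(S_i,t+w)$-mixture. Its mass is $(t+w)\mathbb P(\Omega_i)/w$, which is at most $\mathbb P(\Omega_i)/\varepsilon$ by (10). This proves (11).

In the same way, $\zeta\le q$ for an $(S'_j,t'+w)$-mixture $q$ with $\|q\|_1\le\mathbb P(F)+\mathbb P(\Omega_j')/\varepsilon$. By (10), Lemma 2 applies, and
$$\mathbb P(F)=\int\zeta\le\int\sqrt{pq}\le\delta\,\mathbb P(F)+\frac{\delta}{2\varepsilon}\big(\mathbb P(\Omega_i)+\mathbb P(\Omega_j')\big).$$
Since $\delta\le1/2$, it follows that
$$\mathbb P(F_{ijk})\le\frac\delta\varepsilon\big(\mathbb P(\Omega_i)+\mathbb P(\Omega_j')\big).\tag{12}$$

**Step 5 (summation).** If $F_{ijk}$ is nonempty, then $1/\varepsilon-1<i-j<2/\varepsilon+1$ and $0\le k\le1/\varepsilon-13$. So each $i$, and likewise each $j$, occurs in at most $2\varepsilon^{-2}$ such triples. The events $\Omega_i$ are pairwise disjoint, and so are the events $\Omega'_j$. Summing (12) gives
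$$\mathbb P(E_\ell\setminus N_\ell)\le2\delta\varepsilon^{-3}\big(\mathbb P(T>\eta\ell)+\mathbb P(T'>\eta\ell)\big).$$
The integral of the right side over $\ell$ is $2\delta\varepsilon^{-9}m$, which is at most $\varepsilon m/2$. Together with (8) and (9), this yields
$$\mathbb E\Gamma\le\Big(\frac1{1-13\varepsilon}+144\varepsilon^2+\varepsilon\Big)m .$$
For $\varepsilon\le1/30$ the bracket is at most $1+23\varepsilon+5\varepsilon+\varepsilon\le\kappa(n)$. $\square$

## B Proofs of the Inverse Bounds

### B.1 Removing the zeroth-order term

**Lemma 3.** *Let $P,P'$ be probability measures on $B(0,R)$. Suppose $P-P'=g-Au$ with $g,u\in L^1$ and $\int g=0$. Then*
$$W_2(P,P')^2\le\kappa(n)\tau\|u\|_1+2R^2\|g\|_1.$$

*Proof.* Put $M=P+g^-$ and $M'=P'+g^+$. Both have mass $1+\|g\|_1/2$, and $M-M'=-Au$. By Proposition 1 they have a coupling $\pi$ of cost at most $\kappa(n)\tau\|u\|_1$.

Let $a=dP/dM$ and $b=dP'/dM'$, which take values in $[0,1]$. The measure $\pi_0=a(x)b(y)\pi$ has marginals dominated by $P$ and $P'$, and its cost is at most that of $\pi$. Since $ab\ge a+b-1$, its mass is at least $1-\|g\|_1/2$.

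Couple the remaining parts of $P$ and $P'$ arbitrarily. This adds a cost of at most $(2R)^2\|g\|_1/2$. $\square$

### B.2 Proof of Theorem 1 and Corollary 1

Let $g=(P-P')*f_\Sigma$. By (2), $P-P'=g-Ag$. Lemma 3 with $u=g$ gives the inequality of Theorem 1. Its optimality claims were proved in Section 4.

For the corollary, we have $\tau\le d\lambda_{\max}$ and
$$(\kappa(n)-1)\tau\le270\,\|\Sigma\|_{\rm op}\sqrt{n\log(en)}\le270\,\lambda_{\max}\sqrt{d\log(ed)} .$$
This bounds $C_{d,2}^{-1}$ from above. Taking $\Sigma=\lambda_{\max}\mathrm{Id}$ in (5) gives $C_{d,2}^{-1}\ge d\lambda_{\max}+2R^2$ and $C_{d,1}^{-1}\ge d\lambda_{\max}$. The limit follows because $W_1\le W_p\le W_2$. $\square$

### B.3 Proof of Theorem 2

Put $g_0=P-P'$, $g_j=g_0*f_\Sigma^{*j}$ and $V=\|g_\alpha\|_1$. If $V=0$, then $P=P'$ by Fourier transformation, so assume $V>0$.

By (2), $-Ag_j=g_{j-1}-g_j$. Hence $P-P'=g_\alpha-A(g_1+\dots+g_\alpha)$. Since $\|g_j\|_1\le\|g_1\|_1$ for $j\ge1$, Lemma 3 gives
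$$W_2^2\le2\alpha\tau\|g_1\|_1+2R^2V.\tag{13}$$

For $0<h\le1$ write $k_h=f_{h\Sigma}$. Comparing Fourier transforms gives
$$k_h=k_1*\big(h^{-1}\delta_0-(h^{-1}-1)k_h\big),\qquad(\delta_0-k_h)*k_1=h\,k_h*(\delta_0-k_1).\tag{14}$$
The first identity implies $\|k_h^{*(\alpha-1)}*g_1\|_1\le(2/h)^{\alpha-1}V$. The second implies $\|g_1-k_h*g_1\|_1\le4h$. By telescoping,
$$\|g_1\|_1\le4(\alpha-1)h+(2/h)^{\alpha-1}V .$$

If $2V^{1/\alpha}\le1$, take $h=2V^{1/\alpha}$ to get $\|g_1\|_1\le8\alpha V^{1/\alpha}$. Otherwise the same bound follows from $\|g_1\|_1\le2$. Thus (13) gives
$$W_2^2\le16\alpha^2\tau V^{1/\alpha}+2R^2V.$$
Together with $W_2^2\le4R^2$, this proves the upper bound. The lower bound was proved in Section 4. $\square$

## C Proof of the Output Certificate

Write $\mu=P*f_\Sigma$, $\mu'=P'*f_\Sigma$ and $w=W_2(\mu,\mu')$. Convolution contracts $W_2$, so $w\le W$. By approximation, we may assume that $P$ and $P'$ have finite support.

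If $W^2>8\tau$, the triangle inequality gives $w\ge W-2\sqrt\tau\ge W/12$, which suffices. Assume from now on that $0<W^2\le8\tau$.

**Step 1 (a smooth witness).** Let $\phi,\psi$ be an optimal dual pair on the two finite supports. By (3),
$$\phi_1(z):=\max_x\big[\phi(x)-2\|z-x\|^2\big]\ \le\ \psi_1(z):=\min_y\big[\psi(y)+2\|z-y\|^2\big].$$
Let $F$ be the convex envelope of $\Psi=\psi_1+2\|\cdot\|^2$, and put $U=F-2\|\cdot\|^2$. The function $\phi_1+2\|\cdot\|^2$ is convex and lies below $\Psi$. Hence $\phi_1\le U\le\psi_1$, and so $\int U\,d(P-P')\ge W^2$.

The function $\Psi-4\|\cdot\|^2$ is concave. For any convex combination $z=\sum c_iz_i$ and any vector $e$, it follows that
$$F(z+e)+F(z-e)\le\sum_ic_i\big[\Psi(z_i+e)+\Psi(z_i-e)\big]\le2\sum_ic_i\Psi(z_i)+8\|e\|^2 .$$
Taking the infimum over such combinations shows that the second differences of $F$ lie in $[0,8\|e\|^2]$. Those of $U$ therefore lie in $[-4\|e\|^2,4\|e\|^2]$. Thus $U$ is differentiable and $\nabla U$ is $4$-Lipschitz.

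**Step 2 (its gradient).** Let $(x,y)$ lie in the support of an optimal plan, so that (3) is an equality. The two paraboloids $\phi(x)-2\|z-x\|^2$ and $\psi(y)+2\|z-y\|^2$ enclose $U$ and agree at $z=(x+y)/2$. At that point $\nabla U=2(x-y)$. The Lipschitz bound then gives $\|\nabla U(x)\|\le4\|x-y\|$. Consequently
$$\|\nabla U\|_{L^2(P)}\le4W,\qquad\|\nabla U\|_{L^2(\mu)}\le4W+4\sqrt\tau .$$
Taylor's formula along an optimal coupling of $\mu$ and $\mu'$ gives
$$\int U\,d(\mu-\mu')\le(4W+4\sqrt\tau)\,w+2w^2\le(6W+4\sqrt\tau)\,w .$$

**Step 3 (inversion).** For $0<h\le1$ let $U_h=U*f_{h\Sigma}$. The kernel is centred and has second moment $h\tau$, so
$$\|U-U_h\|_\infty\le2h\tau,\qquad\mathrm{Lip}(U-U_h)\le4\sqrt{h\tau}.$$
The function $U$ has at most quadratic growth, and all the measures involved have finite second moments. We may therefore apply the first identity in (14), which gives
$$W^2-4h\tau\le\int U_h\,d(P-P')=\int\big[U+(h^{-1}-1)(U-U_h)\big]\,d(\mu-\mu')\le\big(6W+8\sqrt{\tau/h}\big)\,w .$$
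Take $h=W^2/(8\tau)$. Then $W^2/2\le(6W+24\tau/W)\,w$, which is the inequality of Theorem 3. $\square$
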